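\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Shuffling for Dual Averaging:\\ A Tight $1/K^2$ Term on Smooth Convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

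\begin{document}
\maketitle

\begin{abstract}
For unconstrained smooth convex finite sums, random reshuffling is now known to be at least as good as independent sampling. We show that this fails for dual averaging, and we determine by how much. With $n$ components, $K$ epochs, smoothness $L$ and initial distance $R$, the averaged iterate of reshuffled dual averaging attains the rate of independent sampling plus $O(LR^2/K^2)$, for any convex composite term. For $K\ge\log n$, no stepsize and no sequence of permutations removes the extra term, even with box constraints and no gradient noise at the optimum. The noiseless rate is thus $\Theta(LR^2/K^2+LR^2/(nK))$, and reshuffling needs $\Theta(n)$ epochs to catch up with independent sampling. We also answer a question of Gao, Rack and Stich. Up to a factor $\log n$, the epoch size in the optimization term of their dual averaging power-prox method cannot be removed.
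\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the composite finite-sum problem
\[
 \min_{\xx\in\dom\psi}F(\xx)\eqdef f(\xx)+\psi(\xx),\qquad f(\xx)=\frac1n\sum_{i=0}^{n-1}f_i(\xx),
\]
where the $f_i$ are convex and $L$-smooth, and $\psi$ is a convex regularizer or constraint. In practice the components are processed in $K$ epochs, each of which visits every component once.

Gao, Rack and Stich~\cite{GRS} showed that dual averaging~\cite{Nesterov,Xiao} suits this access pattern. It applies the proximal operation at every step and still adds up the gradients of an epoch exactly. Their guarantee requires an inverse stepsize $\gamma\ge4nL$, so its optimization term is $LR^2/K$. With independent sampling, the same method and the same number of gradients give $LR^2/(nK)$. They suggest that the lost factor $n$ is an artifact of analyzing whole epochs, and they ask whether it can be recovered.

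Recent work makes this plausible. For plain gradient steps and $\psi\equiv0$, Liu~\cite{Liu} proved that random reshuffling tolerates stepsizes of order $1/L$ and attains the rate
\begin{equation}
\label{eq:liu}
 \frac{LR^2}{nK}+\min\Big\{\frac{\sigma R}{\sqrt{nK}},\ \Big(\frac{L\sigma^2R^4}{nK^2}\Big)^{1/3}\Big\},
\end{equation}
where $\sigma^2$ is the gradient variance at the optimum. Plain gradient steps are a special case of dual averaging, which leaves two questions.
\begin{itemize}
\item[(Q1)] \textbf{Is the factor $n$ an artifact?} Can some data order and some stepsize make shuffled dual averaging as fast as independent sampling?
\item[(Q2)] \textbf{What is the true rate?} If they cannot, how far can $LR^2/K$ be improved?
\end{itemize}

\subsection{Our contributions}
\begin{itemize}
\item \textbf{The answer to (Q1) is no.} We construct a box-constrained problem with $\sigma=0$ on which one epoch leaves error $\Omega(LR^2)$ for \emph{every} permutation. Independent sampling with the same stepsize leaves $O(LR^2/n)$. For every choice of parameters, the error criterion of~\cite{GRS} and the error of the last iterate are both $\Omega(LR^2/(K\log n))$ in the worst case (Theorems~\ref{thm:hard} and~\ref{thm:rates}).
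\item \textbf{Averaging gives a quadratic improvement.} Under random reshuffling, the average of all iterates satisfies the independent-sampling bound once $\gamma\gtrsim L+nL/K$. Together with a bound for the epoch ends, this gives the rate~\eqref{eq:liu} plus $LR^2/K^2$ for every $\psi$ (Theorem~\ref{thm:rr}). To our knowledge, no earlier bound for shuffled composite methods without momentum or variance reduction improves on $LR^2/K$ in the smooth convex case.
\item \textbf{The extra term is exact.} For $\sigma=0$ and $K\ge\log n$, the optimally tuned worst-case error of this average is
\[
 \Theta\Big(\frac{LR^2}{K^2}+\frac{LR^2}{nK}\Big).
\]
This answers (Q2) for the standard averaged output, with no logarithmic gap.
\end{itemize}

\subsection{Related work}

\paragraph{Shuffling methods}
Epoch-wise analyses such as~\cite{MKR20,LZ} use stepsizes $O(1/(nL))$. Without constraints, larger stepsizes were analyzed by Nagaraj et al.~\cite{NJN}, by Liu~\cite{Liu} and, for the last iterate, by Chen and Zhang~\cite{CZ}. For composite problems, the methods in~\cite{MKR22,LZ,Li} apply one proximal step per epoch and incur an error that depends on $\norm{\nabla f(\xx^\star)}$; see the survey~\cite{Survey}. Qiu et al.~\cite{QMZ} study shuffled mirror descent under regularity conditions on the mirror map. Earlier ways to handle the bias of reshuffling use uniform convergence~\cite{Shamir} or the nonexpansiveness of a gradient step~\cite{NJN}. Our upper bound uses neither. It does borrow a device from last-iterate analysis~\cite{SZ}, namely taking an earlier iterate as the comparator.

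\paragraph{Instability and lower bounds}
De Sa~\cite{DeSa} gave individual quadratic problems on which reshuffling loses to independent sampling. These do not separate worst-case rates. Koren et al.~\cite{KLMS} proved a worst-case separation for \emph{nonsmooth} losses, and theirs is the closest lower bound to ours. Like them, we use exponentially many coordinates so that one is bad exactly for the data already seen, an idea that goes back to~\cite{SSSS,Feldman}. Vansover-Hager et al.~\cite{VSSK} showed that mirror descent can amplify perturbations exponentially on smooth convex objectives, using one coordinate as a clock. We also use clocks and exponential amplification, but here they drive a Boolean circuit that identifies the data seen. Simulating computation by gradient methods appears in a different setting in~\cite{CRW}.

\section{Problem formulation, assumptions, and notation}
\label{sec:setup}

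Throughout, $n\ge2$, the norm is Euclidean, $\xx_0\in\dom\psi$, and $F$ has a minimizer $\xx^\star$ with value $F^\star$.

\begin{assumption}
\label{ass:convex}
Each $f_i:\R^d\to\R$ is convex, and $\psi$ is proper, closed and convex.
\end{assumption}
\begin{assumption}
\label{ass:smooth}
Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

Both assumptions are in force in all statements. We write
\[
 \zeta_i\eqdef\nabla f_i(\xx^\star)-\nabla f(\xx^\star),\qquad \sigma^2\eqdef\frac1n\sum_i\norm{\zeta_i}^2.
\]
Heavy-tailed $\zeta_i$ are covered in Remark~\ref{rem:tuning}. Let $\mathcal P(L,R)$ be the class of problems, in any dimension, with $\norm{\xx_0-\xx^\star}\le R$ and $F(\xx_0)-F^\star\le LR^2$. Let $\mathcal P_0(L,R)$ be its subclass with $\sigma=0$.

Fix $\gamma>0$, $\lambda\ge0$ and $p\ge2$. Given indices $i_0,i_1,\dots$, the dual averaging power-prox method of~\cite{GRS} sets $\gg_t\eqdef\nabla f_{i_t}(\xx_t)$ and
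\begin{equation}
\label{eq:da}
\begin{gathered}
 \xx_t\eqdef\argmin_\xx\Psi_t(\xx),\qquad
 \Psi_t(\xx)\eqdef\sum_{s<t}\big(\inp{\gg_s}{\xx}+\psi(\xx)\big)+h(\xx),\\
 h(\xx)\eqdef\frac\gamma2\norm{\xx-\xx_0}^2+\frac\lambda p\norm{\xx-\xx_0}^p.
\end{gathered}
\end{equation}
Ordinary dual averaging is the case $\lambda=0$.

Epoch $k\ge1$ consists of the steps $(k-1)n\le t<kn$ and ends at $\xx^k\eqdef\xx_{kn}$. An order is \emph{shuffled} if each epoch visits every index once. Under \emph{random reshuffling}, the permutations of the epochs are independent and uniform. We set
\[
 T\eqdef nK,\qquad \bar\xx\eqdef\frac1T\sum_{t<T}\xx_t,\qquad H\eqdef h(\xx^\star)+F(\xx_0)-F^\star,
\]
and we write $\bar\xx^k$ for the mean of the $n$ points queried in epoch $k$.

\section{Warmup: dual averaging with independent sampling}
\label{sec:warmup}

For the upper bounds we normalize the problem. Subtract $f_i(\xx^\star)+\inp{\nabla f(\xx^\star)}{\cdot-\xx^\star}$ from each $f_i$, and add $\inp{\nabla f(\xx^\star)}{\cdot-\xx^\star}-\psi(\xx^\star)$ to $\psi$. This changes $F$ and $\Psi_t$ only by constants. Afterwards $F^\star=0$, $\psi\ge0$, and
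\[
 f_i(\xx)=b_i(\xx)+\inp{\zeta_i}{\xx-\xx^\star},\qquad F=\frac1n\sum_ib_i+\psi,
\]
where $b_i$ is convex and $L$-smooth with $b_i\ge b_i(\xx^\star)=0$.

Our potential is $\Delta_t(\xx)\eqdef\Psi_t(\xx)-\Psi_t(\xx_t)$. By strong convexity, $\Delta_t(\xx)\ge\frac\gamma2\norm{\xx-\xx_t}^2$. The following inequality is standard and holds for any order.

\begin{lemma}
\label{lem:step}
If $\gamma\ge4L$, then for all $\xx\in\dom\psi$,
\[
 \Delta_{t+1}(\xx)+\tfrac12b_{i_t}(\xx_t)+\psi(\xx_{t+1})
 \le\Delta_t(\xx)+b_{i_t}(\xx)+\psi(\xx)+\inp{\zeta_{i_t}}{\xx-\xx_t}+\frac{\norm{\zeta_{i_t}}^2}{\gamma}.
\]
\end{lemma}

Let $\phi_t\eqdef\E[b_{i_t}(\xx_t)+\psi(\xx_t)]$ be the expected loss on the component about to be used. Suppose that each $i_t$ has a uniform marginal. Summing Lemma~\ref{lem:step} at $\xx=\xx^\star$ and using $\psi(\xx_0)\le F(\xx_0)$ gives
\begin{equation}
\label{eq:regret}
 \sum_{t<T}\phi_t\le2H+2Z+\frac{2T\sigma^2}\gamma,\qquad Z\eqdef\sum_{t<T}\E\inp{\zeta_{i_t}}{\xx^\star-\xx_t}.
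\end{equation}
Under independent sampling, $Z=0$ and $\phi_t=\E F(\xx_t)$. This yields the classical benchmark.

\begin{theorem}
\label{thm:iid}
For independent uniform indices and $\gamma\ge4L$, we have $\E F(\bar\xx)-F^\star\le2H/T+2\sigma^2/\gamma$.
\end{theorem}

\section{Dual averaging with random reshuffling}
\label{sec:rr}

Under reshuffling, $\phi_t$ measures $\xx_t$ only on the components that the current epoch has not yet visited. Section~\ref{sec:lower} shows that $\xx_t$ can be very poor on the others, so $F(\xx_t)$ is not comparable to $\phi_t$.

We therefore average separately for each component. Let $t(k,i)$ be the step at which epoch $k$ visits $i$, and define
\[
 \yy_i\eqdef\frac1K\sum_{k=1}^K\xx_{t(k,i)},\qquad \dd_{k,i}\eqdef\xx_{t(k,i)}-\bar\xx^k,\qquad\text{so that}\quad \yy_i-\bar\xx=\frac1K\sum_{k=1}^K\dd_{k,i}.
\]
By convexity, \eqref{eq:regret} controls the average of the $b_i(\yy_i)$. It remains to show that the $\yy_i$ are close to $\bar\xx$.

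\subsection{Sketch of convergence analysis}

Full proofs are in Appendix~\ref{app:rr}. The first lemma shows that, within an epoch, the squared displacement grows only linearly in the number of steps. It comes from Lemma~\ref{lem:step} with comparator $\xx_a$.

\begin{lemma}
\label{lem:drift}
Under random reshuffling with $\gamma\ge4L$, for $(k-1)n\le a<t\le kn$,
\[
 \E\norm{\xx_t-\xx_a}^2\le\frac{4(t-a)}\gamma\Big(\phi_a+\frac{5\sigma^2}\gamma\Big).
\]
\end{lemma}

Write $\E_k$ for expectation given all epochs before epoch $k$, and let
\[
 \rho_k^2\eqdef\frac4\gamma\sum_{t=(k-1)n}^{kn-1}\Big(\phi_t+\frac{5\sigma^2}\gamma\Big).
\]
The second lemma says that the deviations $\dd_{k,i}$ are nearly centered. An iterate may depend strongly on which indices remain, but it cannot be linearly correlated with many of their indicators at once.

\begin{lemma}
\label{lem:center}
Under random reshuffling with $\gamma\ge4L$,
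\[
 \frac1n\sum_i\E\norm{\dd_{k,i}}^2\le\frac{\rho_k^2}2,\qquad
 \frac1n\sum_i\E\norm{\E_k\dd_{k,i}}^2\le\frac{\pi^2\rho_k^2}n.
\]
\end{lemma}

Thus the deviations from different epochs cancel like martingale differences, which gains a factor $K$. The second bound also controls $Z$.

\begin{theorem}
\label{thm:rr}
Let $\gamma\ge4L$ and $\mathcal E\eqdef4H/T+172\sigma^2/\gamma$. Under random reshuffling,
\begin{align}
 \E F(\bar\xx)-F^\star&\le\Big(22+\frac{4nL}{\gamma K}\Big)\mathcal E,\label{eq:avg}\\
 \frac1K\sum_{k=1}^K\big(\E F(\xx^k)-F^\star\big)&\le\frac HT+\frac{2nL}\gamma\,\mathcal E.\label{eq:ends}
\end{align}
In particular, on $\mathcal P(L,R)$, the choice $\lambda=0$ and $\gamma=\max\{4L,nL/K,\sigma\sqrt T/R\}$ gives
\begin{equation}
\label{eq:tuned}
 \E F(\bar\xx)-F^\star=O\Big(\frac{LR^2}{nK}+\frac{\sigma R}{\sqrt{nK}}+\frac{LR^2}{K^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
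\label{rem:tuning}
Let $A$ and $B$ be the two entries of the minimum in~\eqref{eq:liu}. With $\lambda=0$ and $\gamma=\max\{4nL,(n^2KL\sigma^2/R^2)^{1/3}\}$, the bound~\eqref{eq:ends} is $O(LR^2/K+B)$. If $B<A$, then $LR^2/K=B^3/A^2<B$. Hence the better of the two guarantees is at most of the order of~\eqref{eq:liu} plus $LR^2/K^2$.

Under the heavy-tail condition $\frac1n\sum_i\norm{\zeta_i}^q\le\sigma_\star^q$ with $q\in(1,2]$, we have $\sigma\le n^{1/q-1/2}\sigma_\star$. The noise term in~\eqref{eq:tuned} is then at most $\sigma_\star R/(n^{1-1/q}\sqrt K)$. This never exceeds the independent-sampling term $\sigma_\star R/T^{1-1/q}$ of~\cite{GRS}.
\end{remark}

\section{A lower bound for every data order}
\label{sec:lower}

We now show that the last term of~\eqref{eq:tuned} is necessary. The relevant measure of regularization is
\[
 \Gamma\eqdef\gamma+\lambda R^{p-2}.
\]

\subsection{Sketch of the construction}

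The instance has a coordinate $v_S$ for every set $S$ of $\lfloor n/4\rfloor$ indices, and $f_i$ penalizes $v_S$ exactly when $i\in S$. Let $S^\circ$ consist of the first $\lfloor n/4\rfloor$ indices of a chosen epoch. We make the method raise $v_{S^\circ}$ and no other $v_S$. The rest of the epoch contains no component that would correct this.

The obstacle is smoothness. Each component can leave only a tiny mark on the iterate, and the gradient responds to a tiny mark only weakly. We amplify the marks using the memory of dual averaging. On a box, a coordinate stays at zero while its dual variable is negative. During this time its dual variable can be shifted substantially, with little effect on the coordinates that cause the shift. A linear term then releases the coordinate, early if it was shifted and late if it was not.

This mechanism gives a logic gate whose output is larger than its inputs. We use $\lceil\log_2n\rceil$ layers of XOR gates to turn the marks into a large codeword for $S^\circ$, and a last stage decodes it. Each stage needs about $\Gamma/L$ steps, so the computation fits in one epoch when $\Gamma\lesssim nL/\log n$. Appendix~\ref{app:lower} gives the details.

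\begin{theorem}
\label{thm:hard}
There are $\kappa>0$ and $n_0$, depending only on $p$, with the following property. Let $n\ge n_0$, $k\ge1$ and $\Gamma\le\kappa nL/\log n$. Then there is a problem in $\mathcal P_0(L,R)$, with $\psi$ the indicator of a box, such that for every shuffled order and every convex combination $\hat\xx=\sum_tw_t\xx_t$ of the iterates,
\[
 F(\hat\xx)-F^\star\ge\frac{\kappa LR^2}k\Big(\sum_{kn-n/2\le t\le kn}w_t\Big)^2.
\]
\end{theorem}

For example, take $k=K=1$, $\lambda=0$ and $\gamma=4L$. Every permutation leaves $F(\bar\xx)-F^\star=\Omega(LR^2)$. On the same problem, Theorem~\ref{thm:iid} bounds the error of independent sampling by $6LR^2/n$.

For larger $\Gamma$ the method is slow already in one dimension. Combining the two cases covers all parameters.

\begin{theorem}
\label{thm:rates}
There is $\kappa'>0$, depending only on $p$, with the following property. Let $n\ge n_0$, $K\ge1$, $\gamma>0$ and $\lambda\ge0$. Let $\hat\xx$ be any fixed convex combination of $\xx^1,\dots,\xx^K$, or of $\bar\xx^1,\dots,\bar\xx^K$. Each bound below holds on some box-constrained problem in $\mathcal P_0(L,R)$, simultaneously for all shuffled orders:
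\begin{align}
 F(\bar\xx)-F^\star&\ge\kappa'LR^2\Big(\frac1{K(K+\log n)}+\frac1{nK}\Big),\label{eq:lb-avg}\\
 \frac1K\sum_{k=1}^K\big(F(\xx^k)-F^\star\big)&\ge\frac{\kappa'LR^2}{K\log n},\label{eq:lb-ends}\\
 F(\xx^K)-F^\star&\ge\frac{\kappa'LR^2}{K\log n},\label{eq:lb-last}\\
 F(\hat\xx)-F^\star&\ge\frac{\kappa'LR^2}{K(K^2+\log n)}.\label{eq:lb-weights}
\end{align}
Consequently, under random reshuffling and for $K\ge\log n$,
\[
 \inf_{\gamma>0,\ \lambda\ge0}\ \sup_{\mathcal P_0(L,R)}\big(\E F(\bar\xx)-F^\star\big)=\Theta\Big(\frac{LR^2}{K^2}+\frac{LR^2}{nK}\Big).
\]
\end{theorem}

\begin{remark}
The left side of~\eqref{eq:lb-ends} is the criterion of~\cite{GRS}. Their optimization term of $nLR^2/\varepsilon$ gradient evaluations is therefore optimal for their method up to $\log n$, even if the permutations are chosen adaptively. By~\eqref{eq:lb-weights}, discarding or reweighting epochs cannot restore the rate $LR^2/(nK)$ when $K\ll\sqrt n$.
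\end{remark}

\section{Conclusion, limitation, and outlook}

The dependence of shuffled dual averaging on the epoch size is real, and box constraints are enough to cause it. Averaging all iterates reduces its cost from $LR^2/K$ to $LR^2/K^2$, which is tight for that output.

The lower bound concerns the method~\eqref{eq:da} with constant parameters, and it does not apply to projected SGD. The instance depends on these parameters, its dimension is $\exp(O(n\log n))$, and we have not optimized its constants. A gap of at most $\log n$ remains for $K<\log n$. Two questions seem worth pursuing. Does polynomial dimension suffice? And what does the best weighting of epochs achieve? For $\log n\le K\le\sqrt n$, our bounds place its error between $LR^2/K^3$ and $LR^2/K^2$.

\appendix

\section{Auxiliary facts}

\begin{fact}
\label{fact:smooth}
If $b\ge0$ is $L$-smooth on $\R^d$, then $\norm{\nabla b(\yy)}^2\le2Lb(\yy)$ and $b(\xx)\le2b(\yy)+L\norm{\xx-\yy}^2$.
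\end{fact}
\begin{proof}
For the first claim, evaluate the quadratic upper bound around $\yy$ at $\yy-\nabla b(\yy)/L$. For the second, evaluate it at $\xx$ and apply Young's inequality and the first claim.
\end{proof}

\begin{fact}
\label{fact:subset}
Let $0\le j<n$, let $U$ be a uniformly random set of $n-j$ indices, and put
\[
 \alpha_i\eqdef\frac{\mathbf 1\{i\in U\}}{n-j}-\frac1n,\qquad \beta_j\eqdef\frac j{n(n-1)(n-j)}.
\]
Then $\E\norm{\frac1{n-j}\sum_{i\in U}\zeta_i}^2\le\sigma^2/(n-j)$. Moreover, every square-integrable random vector $X$, possibly dependent on $U$, satisfies $\sum_i\norm{\E[\alpha_iX]}^2\le\beta_j\E\norm X^2$.
\end{fact}
\begin{proof}
The $\alpha_i$ are exchangeable and sum to zero, and $\E\alpha_i^2=j/(n^2(n-j))$. Hence $\E\alpha\alpha^\top=\beta_j(I-\mathbf 1\mathbf 1^\top/n)$. The first expectation equals $\E\norm{\sum_i\alpha_i\zeta_i}^2=\beta_jn\sigma^2\le\sigma^2/(n-j)$. For scalar $X$ and a unit vector $w\in\R^n$, Cauchy--Schwarz gives $\inp w{\E[\alpha X]}^2\le\beta_j\E X^2$. Maximize over $w$ and sum over the coordinates of $X$.
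\end{proof}

\section{Missing proofs from Section~\ref{sec:warmup}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $a<t$, the definition of $\Psi_t$ gives the identity
\begin{equation}
\label{eq:identity}
 \Delta_t(\xx)=\Delta_a(\xx)-\Delta_a(\xx_t)+\sum_{s=a}^{t-1}\big(\inp{\gg_s}{\xx-\xx_t}+\psi(\xx)-\psi(\xx_t)\big).
\end{equation}
Apply it to a single step. Since $\Delta_t(\xx_{t+1})\ge\frac\gamma2\norm{\xx_{t+1}-\xx_t}^2$, Young's inequality yields
\[
 \Delta_{t+1}(\xx)\le\Delta_t(\xx)+\inp{\gg_t}{\xx-\xx_t}+\frac{\norm{\gg_t}^2}{2\gamma}+\psi(\xx)-\psi(\xx_{t+1}).
\]
By convexity, $\inp{\gg_t}{\xx-\xx_t}\le b_{i_t}(\xx)-b_{i_t}(\xx_t)+\inp{\zeta_{i_t}}{\xx-\xx_t}$. By Fact~\ref{fact:smooth}, $\norm{\gg_t}^2\le4Lb_{i_t}(\xx_t)+2\norm{\zeta_{i_t}}^2$. Substitute both and use $\gamma\ge4L$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:rr}}
\label{app:rr}

Let $\mathcal F_t$ be generated by $i_0,\dots,i_{t-1}$, so that $\xx_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, each index $i_s$ with $s\ge t$ in the same epoch is uniform on the indices that this epoch has not visited before step $t$.

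\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $r^2\eqdef\max_{a\le s\le t}\E\norm{\xx_s-\xx_a}^2$, and let $a\le s<t$. Conditioning on $\mathcal F_a$ gives $\E[b_{i_s}(\xx_a)+\psi(\xx_a)]=\phi_a$. Conditioning on $\mathcal F_s$ and using Fact~\ref{fact:subset} gives
\[
 \E\inp{\zeta_{i_s}}{\xx_a-\xx_s}\le\frac{\sigma r}{\sqrt{kn-s}}\le\frac{\sigma r}{\sqrt{t-s}}.
\]
Sum Lemma~\ref{lem:step} with $\xx=\xx_a$ from step $a$ up to the time that attains $r$. Since $\Delta_a(\xx_a)=0$,
\[
 \frac\gamma2r^2\le(t-a)\Big(\phi_a+\frac{\sigma^2}\gamma\Big)+2\sigma r\sqrt{t-a}
 \le(t-a)\Big(\phi_a+\frac{5\sigma^2}\gamma\Big)+\frac\gamma4r^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
In this proof, count time from the start of epoch $k$. Lemma~\ref{lem:drift} gives
\begin{equation}
\label{eq:prefix}
 \frac1j\sum_{a=0}^{j-1}\E\norm{\xx_j-\xx_a}^2\le\rho_k^2\qquad(1\le j\le n).
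\end{equation}
The first claim follows because $\frac1n\sum_i\norm{\dd_{k,i}}^2=\frac1{n^2}\sum_{a<j<n}\norm{\xx_j-\xx_a}^2$.

For the second claim, let $\ee_j\eqdef\xx_j-\frac1j\sum_{a<j}\xx_a$ for $j\ge1$. Then $\E\norm{\ee_j}^2\le\rho_k^2$ by~\eqref{eq:prefix}. Including $\xx_j$ in the running mean moves that mean by $\ee_j/(j+1)$, so
\[
 \xx_j=\xx_0+\ee_j+\sum_{s=1}^{j-1}\frac{\ee_s}{s+1}.
\]
Put $w_{j,i}\eqdef\mathbf 1\{i_j=i\}-1/n$. These weights sum to zero over $j$, and therefore
\[
 \dd_{k,i}=\sum_{j=0}^{n-1}w_{j,i}\xx_j=\sum_{j=1}^{n-1}\Big(w_{j,i}+\frac1{j+1}\sum_{s=j+1}^{n-1}w_{s,i}\Big)\ee_j.
\]
Let $\alpha_{j,i}$ be the variables of Fact~\ref{fact:subset} for $U=\{i_j,\dots,i_{n-1}\}$. The vector $\ee_j$ is $\mathcal F_j$-measurable, and $\E[w_{s,i}\mid\mathcal F_j]=\alpha_{j,i}$ for $s\ge j$. Thus
\[
 \E_k\dd_{k,i}=\sum_{j=1}^{n-1}\frac n{j+1}\E_k[\alpha_{j,i}\ee_j].
\]
Apply Minkowski's inequality, and then Fact~\ref{fact:subset} conditionally on the earlier epochs:
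\[
 \Big(\sum_i\E\norm{\E_k\dd_{k,i}}^2\Big)^{1/2}\le\rho_k\sum_{j=1}^{n-1}\frac{n\sqrt{\beta_j}}{j+1}\le\rho_k\sum_{j=1}^{n-1}\frac1{\sqrt{j(n-j)}}\le\pi\rho_k.
\]
The middle step uses $nj/(n-1)\le j+1$. The last sum is at most $\int_0^n(s(n-s))^{-1/2}ds=\pi$, because the integrand is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
Let $\Sigma\eqdef\sum_{t<T}(\phi_t+5\sigma^2/\gamma)$ and $Q\eqdef\sum_k\rho_k^2=4\Sigma/\gamma$. Since $\sum_i\zeta_i=0$, Lemma~\ref{lem:center} gives
\[
 Z=-\sum_{k,i}\inp{\zeta_i}{\E\dd_{k,i}}\le\pi\sigma\sqrt n\sum_k\rho_k\le\pi\sigma\sqrt{TQ}\le\frac\Sigma4+\frac{4\pi^2T\sigma^2}\gamma.
\]
By~\eqref{eq:regret}, $\Sigma\le2H+2Z+7T\sigma^2/\gamma$. As $14+16\pi^2\le172$, we obtain
\begin{equation}
\label{eq:budget}
 \Sigma\le T\mathcal E,\qquad Q\le4T\mathcal E/\gamma.
\end{equation}

Split $\dd_{k,i}$ into $\dd_{k,i}-\E_k\dd_{k,i}$ and $\E_k\dd_{k,i}$. The first parts are martingale differences in $k$. Using their orthogonality, Cauchy--Schwarz for the second parts, and Lemma~\ref{lem:center}, we get
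\[
 \frac1n\sum_i\E\norm{\yy_i-\bar\xx}^2\le\frac Q{K^2}+\frac{2\pi^2Q}{nK}.
\]
Fact~\ref{fact:smooth} and convexity now give
\[
 \E F(\bar\xx)\le\frac2n\sum_i\E b_i(\yy_i)+\E\psi(\bar\xx)+\frac Ln\sum_i\E\norm{\yy_i-\bar\xx}^2
 \le\frac{2\Sigma}T+LQ\Big(\frac1{K^2}+\frac{20}T\Big).
\]
With~\eqref{eq:budget} and $\gamma\ge4L$, this proves~\eqref{eq:avg}.

For~\eqref{eq:ends}, convexity and smoothness give $\inp{\gg_t}{\xx^\star-\xx^k}\le-f_{i_t}(\xx^k)+\frac L2\norm{\xx_t-\xx^k}^2$. Applying~\eqref{eq:identity} to epoch $k$ therefore yields
\[
 nF(\xx^k)\le\Delta_{(k-1)n}(\xx^\star)-\Delta_{kn}(\xx^\star)+\frac L2\sum_{t=(k-1)n}^{kn-1}\norm{\xx_t-\xx^k}^2.
\]
By~\eqref{eq:prefix} with $j=n$, the last term has expectation at most $Ln\rho_k^2/2$. Sum over $k$, divide by $T$ and use~\eqref{eq:budget}.

Finally, $H\le\gamma R^2$ on $\mathcal P(L,R)$ when $\lambda=0$. Substituting the stated $\gamma$ into~\eqref{eq:avg} gives~\eqref{eq:tuned}.
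\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}
\label{app:lower}

We no longer use the normalization of Section~\ref{sec:warmup}. Rescaling replaces $(\gamma,\lambda)$ by $(\gamma/L,\lambda R^{p-2}/L)$, so we may assume $L=R=1$ and $\Gamma=\gamma+\lambda$. We take $\xx_0=\mathbf 0$ and $n$ sufficiently large.

\subsection{The method on a box}

Give each coordinate $j$ a \emph{mass} $m_j>0$, and write the $j$-th entry of $\xx$ as $\sqrt{m_j}\,u_j$. The feasible box is $0\le u_j\le1$. Norms, distances and smoothness always refer to $\xx$. Define
\[
 \theta_j(t)\eqdef-\frac1{\Gamma m_j}\sum_{s<t}\frac{\partial f_{i_s}}{\partial u_j}(\xx_s),\qquad \clip(r)\eqdef\min\{1,\max\{0,r\}\}.
\]
We have $\nabla h(\xx_t)=\gamma_t\xx_t$ with $\gamma_t\eqdef\gamma+\lambda\norm{\xx_t}^{p-2}$. The optimality condition of~\eqref{eq:da} thus reads $u_j(t)=\clip(\Gamma\theta_j(t)/\gamma_t)$. In particular,
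\begin{equation}
\label{eq:switch}
 u_j(t)=0\ \text{ if }\theta_j(t)\le0,\qquad u_j(t)\ge\clip(\theta_j(t))\ \text{ if }\norm{\xx_t}\le1.
\end{equation}
Our building block is the hinge $\chi(r)\eqdef\int_0^r\clip(s)\,ds$. It is convex and $1$-smooth, vanishes for $r\le0$, and has slope $1$ for $r\ge1$.

\subsection{The instance}

\paragraph{Parameters}
Set $N\eqdef kn$, $D\eqdef\lceil\log_2n\rceil$, $C\eqdef5000$, $\mu\eqdef10^{-6}8^{-p}/k$ and $\mu_\ell\eqdef8^{\ell-D}\mu$. For $1\le\ell\le D+1$ define
\[
 \tau_\ell\eqdef\Big\lceil\frac n{200}\Big(\frac1D+2^{\ell-D}\Big)\Big\rceil,\qquad s_1\eqdef N-n+\lfloor n/4\rfloor,\qquad s_{\ell+1}\eqdef s_\ell+7\tau_\ell.
\]
Then $\mu_0\le\mu/n^3$ and $\tau_{\ell+1}\le2\tau_\ell$. Also $s_{D+2}-s_1\le0.21n+7(D+1)\le n/4$, so $s_{D+2}\le N-n/2$.

\paragraph{The code}
Let $I_0\eqdef\{0,\dots,n-1\}$ and $I_\ell\eqdef I_{\ell-1}\times I_{\ell-1}$. The letter $S$ always denotes a subset of $I_0$ of size $\lfloor n/4\rfloor$. Define bits by
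\[
 \xi^S_i\eqdef\mathbf 1\{i\notin S\}\quad(i\in I_0),\qquad \xi^S_{(j,j')}\eqdef\xi^S_j\oplus\xi^S_{j'}.
\]
For $S\ne S'$, the correlations $r_\ell\eqdef|I_\ell|^{-1}\sum_{j\in I_\ell}(2\xi_j^S-1)(2\xi_j^{S'}-1)$ satisfy $r_\ell=r_{\ell-1}^2$. Since $2\le|S\triangle S'|\le n/2$, we have $0\le r_0\le1-4/n$. Hence
\begin{equation}
\label{eq:code}
 0\le r_D\le e^{-4}.
\end{equation}

\paragraph{Coordinates}
There is one coordinate $y$ of mass $1/2$, and there is an \emph{output} $v_S$ of mass $\mu/60$ for each $S$. All other coordinates are \emph{wires}. Each wire has a mass $m_j$, a rate $\nu_j$ and a release time $a_j$:
\begin{center}
\begin{tabular}{llll}
\toprule
wire & $m_j$ & $\nu_j$ & $a_j$\\
\midrule
shutter $z$ & $n\mu_0$ & $1$ & $s_1-1$\\
input $u_j$, $j\in I_0$ & $\mu_0/n$ & $40/n$ & $s_1-(k-1)n/2-n/20$\\
data $u_j$, $j\in I_\ell$, $1\le\ell\le D$ & $\mu_\ell/|I_\ell|$ & $1/\tau_\ell$ & $s_{\ell+2}+\tau_\ell$\\
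opening clock $o_\ell$, $1\le\ell\le D+1$ & $\mu_\ell$ & $1/\tau_\ell$ & $s_\ell+\tau_\ell$\\
closing clock $c_\ell$, $1\le\ell\le D+1$ & $\mu_\ell$ & $1/\tau_\ell$ & $s_\ell+5\tau_\ell$\\
\bottomrule
\end{tabular}
\end{center}
The symbols $y,v_S,z,o_\ell,c_\ell$ are names for particular normalized coordinates $u_j$. Unqualified sums over $j$ run over all wires. Every wire has $n\nu_j\ge1$ and $N/10\le a_j\le N$. Moreover,
\begin{equation}
\label{eq:mass}
 \sum_jm_j(n\nu_j)^2\le n^3\mu_0+1600\mu_0+3\cdot200^2\mu\sum_{\ell\le D+1}2^{\ell-D}\le10^6\mu=\frac{8^{-p}}k.
\end{equation}
In particular, every point of the box with at most one nonzero output has norm at most $1$.

\paragraph{Calibration}
An initial phase will subtract exactly $\nu_ja_j$ from each $\theta_j$. To calibrate it, run the method in dimension one, on the coordinate $y$ alone, with all components equal to $\frac{8\Gamma}N(\chi(1-2y)-2y)$. Call the iterates $\tilde y(t)$. The dual variable grows by between $32/N$ and $64/N$ per step, so $\tilde y$ is nondecreasing. Put
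\[
 t_0\eqdef\lceil N/32\rceil,\qquad \Lambda_t\eqdef\frac8N\sum_{s<t}\clip(1-2\tilde y(s)),\qquad \Lambda\eqdef\Lambda_{t_0},\qquad \omega_j\eqdef\frac{m_j\nu_ja_j}\Lambda.
\]
If $\tilde y(t)\ge1/4$, then $\gamma_t\ge8^{2-p}\Gamma$. The dual variable is then at least $16\cdot8^{-p}$, which forces $t\ge8^{-p}N/4$. All summands before this time are at least $1/2$, so $\Lambda\ge8^{-p}$. The summands are also nonincreasing. Together with~\eqref{eq:mass} and $a_j\le kn$, this gives
\begin{equation}
\label{eq:omega}
 \frac{\Lambda_t}\Lambda\ge\frac t{t_0}\quad(t\le t_0),\qquad \sum_j\omega_j\le1,\qquad \sum_j\frac{\omega_j^2}{m_j}\le8^pk.
\end{equation}

\paragraph{The components}
Define the affine functions
\[
 A_S(\xx)\eqdef\frac1{|I_D|}\sum_{j\in I_D}(2\xi_j^S-1)(2u_j-1)-\frac32+o_{D+1}-c_{D+1}-\frac{v_S}4,
\]
and let $P\eqdef\{\xx:A_S(\xx)\le0\text{ for all }S\}$. For $i\in I_0$ and $1\le\ell\le D$, let
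\begin{align*}
 G^{\rm init}&\eqdef\frac8N\Big[\chi\Big(1-2y+\sum_j\omega_ju_j\Big)-2y\Big]-\sum_jm_j\nu_ju_j,\\
 G_i^{\rm mark}&\eqdef20\mu_0\big[\chi(1+u_i/n-2z)+2z\big],\\
 G^\ell&\eqdef\frac{20\mu_\ell}{C\tau_\ell|I_\ell|}\sum_{(j,j')\in I_\ell}\sum_{\pm}\chi\big(\pm(u_j-u_{j'})-1+o_\ell-c_\ell-Cu_{(j,j')}\big),\\
 G^{D+1}&\eqdef\frac1{2\tau_{D+1}}\dist^2(\xx,P).
\end{align*}
The components are
\begin{equation}
\label{eq:instance}
 f_i\eqdef\Gamma\Big(G^{\rm init}+G_i^{\rm mark}+\sum_{\ell=1}^{D+1}G^\ell\Big)+\frac\mu{240}\sum_{S\ni i}v_S^2.
\end{equation}
We call the last sum the \emph{penalty}, and we call $G^\ell$ \emph{stage $\ell$}. On the box, stage $\ell$ has zero value and zero gradient whenever $o_\ell\le c_\ell$.

We will need the gradient of the last stage. We have $\norm{\nabla A_S}^2=(4+\frac14+\frac{60}{16})/\mu=8/\mu$, and $\inp{\nabla A_S}{\nabla A_{S'}}\ge0$ by~\eqref{eq:code}. Suppose that $A_{S'}(\xx)\le0$ for all $S'\ne S$. Projecting $\xx$ onto $\{A_S\le0\}$ increases no $A_{S'}$, so it gives the projection onto $P$. In this case
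\begin{equation}
\label{eq:decoder}
 \nabla G^{D+1}(\xx)=\frac{\mu\max\{A_S(\xx),0\}}{8\tau_{D+1}}\nabla A_S.
\end{equation}

\begin{lemma}
\label{lem:valid}
If $\Gamma\le\kappa n/\log n$ for a sufficiently small $\kappa=\kappa(p)$, then the instance lies in $\mathcal P_0(1,1)$. On the box, $F(\xx)-F^\star\ge\frac\mu{1200}\sum_Sv_S^2$.
\end{lemma}
\begin{proof}
All terms are convex. We bound their smoothness, using that $\chi(e_0+\sum_je_ju_j)$ is $(\sum_je_j^2/m_j)$-smooth.

By~\eqref{eq:omega}, $G^{\rm init}$ has smoothness at most $\frac8N(8+8^pk)=O(8^p/n)$. The term $G_i^{\rm mark}$ has smoothness at most $100/n$, and $G^{D+1}$ has smoothness at most $1/\tau_{D+1}$. For $\ell\le D$, the curvature of $G^\ell$ along a direction $\delta$ in the $u$-coordinates is at most
\[
 \frac{200\mu_\ell}{C\tau_\ell|I_\ell|}\sum_{(j,j')\in I_\ell}\big(\delta_j^2+\delta_{j'}^2+\delta_{o_\ell}^2+\delta_{c_\ell}^2+C^2\delta_{(j,j')}^2\big)\le\frac{200C}{\tau_\ell}\sum_{j\text{ in stage }\ell}m_j\delta_j^2.
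\]
Each coordinate occurs in at most two stages, and $\tau_\ell\ge n/(200D)$. So the bracket in~\eqref{eq:instance} has smoothness $O((8^p+\log n)/n)$. The penalty is $\frac12$-smooth. Hence $f_i$ is $1$-smooth for small $\kappa$.

Let $\xx^\star$ have all outputs equal to $0$ and all other normalized coordinates equal to $1$. Then $\norm{\xx^\star}\le1$. Each $f_i$ is a common linear function plus nonnegative terms. The linear function does not involve the outputs, and all its other coefficients are negative. For $z$ this uses $n>40$. So $\xx^\star$ minimizes it on the box. All the nonnegative terms vanish at $\xx^\star$, and hence so do their gradients. Therefore $\xx^\star$ is optimal and $\sigma=0$.

It also follows that $F-F^\star$ is at least the average penalty. Since $|S|\ge n/5$, this gives the stated inequality. Finally, $F(\mathbf 0)-F^\star\le\Gamma(20/N+\sum_jm_j\nu_j+10\mu_0)=O(\Gamma/n)$, which is at most $1$ for small $\kappa$.
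\end{proof}

\subsection{The trajectory}

Fix any shuffled order. Let $S^\circ\eqdef\{i_t:N-n\le t<s_1\}$, and abbreviate $\xi\eqdef\xi^{S^\circ}$.

\begin{lemma}
\label{lem:trajectory}
We have $v_{S^\circ}(t)\ge1/3$ for $N-n/2\le t\le N$.
\end{lemma}
\begin{proof}
\emph{The initial phase.}
We first show by induction that, for $t\le t_0$, all wires and outputs are zero and $y(t)=\tilde y(t)$. Suppose this holds before time $t$. Then the stages and the penalty have contributed nothing. The marks have only lowered the dual variables of the inputs, because their $z$-derivative vanishes when $z=0$. By~\eqref{eq:omega} and $a_j\ge t_0$, every wire has
\[
 \theta_j(t)\le\nu_jt-\nu_ja_j\Lambda_t/\Lambda\le0.
\]
The outputs have zero dual variables. So only $y(t)$ can be nonzero, and it solves the same one-dimensional problem as $\tilde y(t)$. This completes the induction. By time $t_0$, the hinge in $G^{\rm init}$ has contributed exactly $-\nu_ja_j$ to each $\theta_j$.

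\emph{The invariants.}
We claim the following for $t_0\le t\le N$.
\begin{itemize}
\item[(i)] $v_S(t)=0$ for $S\ne S^\circ$, and $v_{S^\circ}(t)=0$ if $t\le s_1$. Also $y(t)=1$ and $z(t)=\mathbf 1\{t\ge s_1\}$.
\item[(ii)] For $1\le\ell\le D+1$, we have $o_\ell(t)\le c_\ell(t)$ unless $s_\ell<t<s_{\ell+1}$. Moreover $o_\ell(t)-c_\ell(t)=1$ if $s_\ell+3\tau_\ell\le t\le s_\ell+4\tau_\ell$.
\item[(iii)] For $0\le\ell\le D$ and $s_{\ell+1}\le t\le s_{\ell+2}$, we have $u_j(t)=\xi_j$ for all $j\in I_\ell$.
\end{itemize}
Assume that these hold at all times in $[t_0,t)$. Then, before time $t$, stage $\ell$ has had a nonzero gradient only during $(s_\ell,s_{\ell+1})$, and at those times the wires in $I_{\ell-1}$ carried the correct bits.

\emph{Proof of (i).}
While the last stage was active, \eqref{eq:code} gave $A_S\le e^{-4}-\frac12<0$ for $S\ne S^\circ$. So~\eqref{eq:decoder} applied with $S=S^\circ$. The penalty has always had zero gradient: all outputs vanished before time $s_1$, and the later steps of the epoch use indices outside $S^\circ$. This proves the claims about the outputs. Hence $\norm{\xx_t}\le1$, and both parts of~\eqref{eq:switch} apply at time $t$.

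Next, $\theta_y(t)\ge32t/N\ge1$, so $y(t)=1$. The hinge in $G^{\rm init}$ has zero slope when $y=1$, by~\eqref{eq:omega}, so it has contributed nothing since time $t_0$. Therefore $\theta_z(t)=t-s_1+1$ for $t\le s_1$. Afterwards $\theta_z$ grows by $1-40/n$ per step. This proves (i).

\emph{Decomposition of the dual variables.}
For every wire other than $z$, write
\begin{equation}
\label{eq:decomp}
 \theta_j(t)=\nu_j(t-a_j)+W_j(t)+E_j(t).
\end{equation}
Here $W_j$ is the contribution of the terms that write to $j$. These are the marks if $j\in I_0$, stage $\ell$ if $j\in I_\ell$ with $\ell\ge1$, and nothing if $j$ is a clock. The term $E_j$ is the contribution of the stage that reads $j$. Stage $\ell$ reads $o_\ell$, $c_\ell$ and the wires in $I_{\ell-1}$.

We claim that $|E_j(t)|\le1$. For $\ell\le D$, a wire in $I_{\ell-1}$ occurs in at most $4|I_{\ell-1}|$ hinges of stage $\ell$. One step of that stage changes its dual variable by at most
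\[
 \frac{|I_{\ell-1}|}{\mu_{\ell-1}}\cdot4|I_{\ell-1}|\cdot\frac{20\mu_\ell}{C\tau_\ell|I_\ell|}=\frac{640}{C\tau_\ell}.
\]
For a clock the change is at most $40/(C\tau_\ell)$. For $\ell=D+1$, use~\eqref{eq:decoder} and the bound $A_{S^\circ}\le\frac12$ on the box. The two changes are then at most $1/(8\tau_\ell)$ and $1/(128\tau_\ell)$. All four bounds are below $1/(7\tau_\ell)$, and stage $\ell$ is active for fewer than $7\tau_\ell$ steps. The claim follows.

\emph{Proof of (ii).}
By~\eqref{eq:switch} and~\eqref{eq:decomp}, a clock of stage $\ell$ equals $0$ if $t\le a_j-\tau_\ell$, and it equals $1$ if $t\ge a_j+2\tau_\ell$. Inserting the two release times gives (ii).

\emph{Proof of (iii) for $\ell=0$.}
Each visit to $i$ before time $s_1$ contributes $-20$ to $W_i$, and later visits contribute nothing. There are $k-1+\mathbf 1\{i\in S^\circ\}$ visits of the first kind. For $s_1\le t\le s_2$, equation~\eqref{eq:decomp} therefore becomes
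\[
 \theta_i(t)=2+\frac{40(t-s_1)}n-20\cdot\mathbf 1\{i\in S^\circ\}+E_i(t).
\]
Since $0\le t-s_1\le n/4$, this is at least $1$ if $i\notin S^\circ$ and is negative otherwise.

\emph{Proof of (iii) for $\ell\ge1$.}
Let $j\in I_\ell$ and $s_{\ell+1}\le t\le s_{\ell+2}$. If $\xi_j=0$, the two parents of $j$ were equal while stage $\ell$ was active. Both hinges of $j$ then had zero slope, so $W_j=0$. Hence $\theta_j(t)\le(s_{\ell+2}-a_j)/\tau_\ell+1=0$.

Now let $\xi_j=1$. The term $W_j$ is nonnegative and nondecreasing, and $E_j=0$ up to time $s_{\ell+1}$. In particular,
\[
 \theta_j(s_\ell+3\tau_\ell)\ge-\frac{5\tau_\ell+7\tau_{\ell+1}}{\tau_\ell}\ge-19.
\]
Consider the $\tau_\ell$ steps that start at this time. Whenever $\theta_j\le0$, we have $u_j=0$, so one hinge of $j$ has argument $1$ and adds $20/\tau_\ell$ to $W_j$. Thus $\theta_j$ is positive at some time no later than $s_\ell+4\tau_\ell$. At least $3\tau_\ell$ further steps pass before time $t$, so~\eqref{eq:decomp} gives $\theta_j(t)\ge3-1$. Hence $u_j(t)=1$, and the induction is complete.

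\emph{The output.}
During the $\tau_{D+1}$ steps that start at $s_{D+1}+3\tau_{D+1}$, invariants (ii) and (iii) give $A_{S^\circ}=\frac12-v_{S^\circ}/4\ge\frac14$. By~\eqref{eq:decoder}, each of these steps adds at least $60/(128\tau_{D+1})$ to the dual variable of $v_{S^\circ}$. Nothing decreases that variable up to time $N$. So it is at least $60/128>1/3$ on $[s_{D+2},N]$, and~\eqref{eq:switch} finishes the proof.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $w\eqdef\sum_{N-n/2\le t\le N}w_t$. The coordinate $v_{S^\circ}$ is nonnegative at every iterate. By Lemma~\ref{lem:trajectory}, it is at least $w/3$ at $\hat\xx$. Lemma~\ref{lem:valid} gives $F(\hat\xx)-F^\star\ge\mu w^2/10800$. Since $\mu=10^{-6}8^{-p}/k$, the claim follows after decreasing $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We use two further instances on the interval $[0,1]$. Both have identical components and lie in $\mathcal P_0(1,1)$.

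The first has $f(x)=-gx$ with $g\eqdef\min\{1,2^{1-p}\Gamma/T\}$. Its iterates satisfy $\gamma x_t+\lambda x_t^{p-1}\le gt$, so $x_t\le1/2$ for $t\le T$. Every convex combination of them therefore has error at least
\begin{equation}
\label{eq:slow}
 \tfrac12\min\{1,2^{1-p}\Gamma/T\}.
\end{equation}
If $\Gamma>\kappa n/\log n$, this is $\Omega(1/(K\log n))$, which implies all four bounds.

Now let $\Gamma\le\kappa n/\log n$. Theorem~\ref{thm:hard} with $k=1$ gives $F(\xx^1)-F^\star\ge\kappa$, and hence~\eqref{eq:lb-ends}. With $k=K$ it gives~\eqref{eq:lb-last}. For~\eqref{eq:lb-weights}, choose an epoch $k$ whose weight is at least $1/K$. The times in $[kn-n/2,kn]$ then carry weight at least $1/(3K)$, so the error is at least $\kappa/(9K^3)$. In the same way, $k=1$ gives $F(\bar\xx)-F^\star\ge\kappa/(9K^2)$.

It remains to obtain the term $1/(nK)$ in~\eqref{eq:lb-avg}. If $\Gamma\ge1/4$, it follows from~\eqref{eq:slow}. Otherwise we use the second instance, defined by $f'(x)=\max\{-\frac14,\min\{x-\frac14,\frac14\}\}$. By~\eqref{eq:switch}, its iterates alternate between $0$ and $1$. Their average lies in $[\frac13,\frac12]$ and has error at least $1/288$. Choosing the instance that corresponds to the larger of the two terms proves~\eqref{eq:lb-avg}.

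The final statement follows from~\eqref{eq:lb-avg} and~\eqref{eq:tuned} with $\sigma=0$.
\end{proof}

\end{document}
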